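\documentclass[11pt]{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\SB}{\textsc{Shift Bribery}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\pos}{\mathrm{pos}}
\newcommand{\score}{\mathrm{sc}}
\newcommand{\deficit}{\mathrm{def}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\enc}{\mathrm{Enc}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wmax}{w_{\max}}
\newcommand{\wmin}{w_{\min}}
\newcommand{\hi}{\mathit{hi}}
\newcommand{\lo}{\mathit{lo}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\pref}{\succ}
\newcommand{\stage}[1]{\par\smallskip\emph{#1}\quad}

\title{Approximation Thresholds under ETH for Shift Bribery\\
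in OWA-Borda Elections with Fixed Committee Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  In the multiwinner \SB{} problem we pay voters to rank a candidate
  higher, and we seek the cheapest way of getting this candidate into
  a winning committee. We determine how well the problem can be
  approximated, with arbitrary prices, for every OWA-Borda rule of
  fixed committee size~$k$, assuming the Exponential Time Hypothesis
  (ETH). Such a rule is given by weights $w_1,\ldots,w_k$. If all
  weights are positive, then the threshold is exactly
  $\rho=\wmax/\wmin$: every ratio above~$\rho$ is achievable in
  polynomial time, whereas under ETH no ratio below~$\rho$ is
  achievable in time $N^{o(\log N)}$, where $N$ is the input size.
  This time bound is tight, as we give an approximation scheme that
  runs in time $N^{O(\log N)}$. For example, the threshold of Harmonic
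  Borda is~$k$. If some weight is zero, as for the Chamberlin-Courant
  rule, then the best polynomial-time ratio for $m$ candidates is
  $\Theta(\log m)$, unless $\mathrm{P}=\mathrm{NP}$. For $k$-Borda and
  all other weakly separable rules we obtain a polynomial-time
  approximation scheme even if $k$ is part of the input.
\end{abstract}

\section{Introduction}

We study how closely an efficient algorithm can approach the cost of an
optimal campaign in a committee election. Our model is the \SB{}
problem of Elkind, Faliszewski, and Slinko~\cite{EFS09}. Each voter
charges for moving a preferred candidate~$p$ up in his or her ranking,
and we want $p$ to be elected at the least total cost. This cost also
serves as a measure of how close a losing candidate came to a
seat~\cite{FST17}.

For single-winner scoring rules the question is settled. The problem is
NP-hard for Borda~\cite{EFS09}, but Elkind and Faliszewski~\cite{EF10}
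gave a $2$-approximation algorithm for all scoring rules, and
Faliszewski, Manurangsi, and Sornat~\cite{FMS21} gave a polynomial-time
approximation scheme (PTAS).

Bredereck, Faliszewski, Niedermeier, and Talmon~\cite{BFNT21} asked how
much harder the problem becomes when a committee is elected. They
showed that for $k$-Borda it is W[1]-hard with respect to the number of
unit shifts, although the single-winner case is fixed-parameter
tractable~\cite{BCFNN16}, and they proved inapproximability for greedy
variants of the Chamberlin-Courant rule. For $k$-Borda and
Chamberlin-Courant itself they gave approximation schemes whose running
time is exponential in the number of voters. Their results do not say
which ratios can be achieved in polynomial time, or which property of a
rule decides this.

We answer both questions for the OWA-Borda rules~\cite{SFL16} of fixed
committee size. Under such a rule a voter sorts the $k$ members of a
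committee from best to worst and multiplies the Borda score of the
$i$-th one by a weight~$w_i$. Equal weights give $k$-Borda, the weights
$(1,0,\ldots,0)$ give the Chamberlin-Courant rule~\cite{CC83}, and the
weights $(1,\frac12,\ldots,\frac1k)$ give Harmonic Borda~\cite{FSST17}.
Our main findings are the following (see also Table~\ref{tab:results}
in Section~\ref{sec:sb}).

\begin{enumerate}
\item For fixed positive weights and arbitrary prices, the
  polynomial-time approximation threshold is exactly
  $\rho=\wmax/\wmin$, assuming ETH. Every ratio strictly between $1$
  and $\rho$ can be achieved in time $N^{O(\log N)}$ on inputs of
  size~$N$ but, under ETH, not in time $N^{o(\log N)}$. The algorithms
  work for all committee scoring rules of fixed committee size for
  which a parameter that we call the \emph{spread} is at most~$\rho$.

\item For fixed weights that include a zero, the best polynomial-time
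  ratio is $\Theta(\log m)$ for $m$ candidates, unless
  $\mathrm{P}=\mathrm{NP}$. This holds already for Chamberlin-Courant
  with two seats and unit prices.

\item For $k$-Borda, and for every other rule that elects the $k$
  candidates with the highest positional scores, there is a PTAS. Here
  the prices are arbitrary and $k$ is part of the input.
\end{enumerate}

\noindent
Thus, under ETH, $k$-Borda is the only OWA-Borda rule with a PTAS. The
rules in our lower bounds are candidate-monotone and, since $k$ is
fixed, their winners are computable in polynomial time. The hardness
therefore comes from the bribery itself. Some restriction on $k$ is
unavoidable: if $k$ is part of the input, then for Chamberlin-Courant
it is NP-hard to tell whether the optimal cost is zero~\cite{SDM20}.

A small example shows where $\rho$ comes from. Let the weights be
$(2,1)$, consider the vote $x\pref q\pref p\pref y$, and suppose that we
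want $\{p,q\}$ to win. Shifting $p$ past $q$ does not change the score
of $\{p,q\}$. It takes one point from $\{q,x\}$ and two points from
$\{q,y\}$. So one shift can be worth $\wmin$ against some committees and
$\wmax$ against others. We show that it is easy to secure the smaller
value against all relevant committees, and hard to secure more.

We build on several earlier ideas. Buying shifts in successive rounds
goes back to Elkind and Faliszewski~\cite{EF10}. From Faliszewski et
al.~\cite{FMS21} we take the observation that a small surplus of points
leaves only a few critical opponents, together with the rounding of
basic solutions of linear programs and the guessing of the most
expensive votes. Their scheme relies on knowing whom $p$ has to
overtake, whereas under $k$-Borda there are $\binom{m-1}{k-1}$ choices
for this set. We avoid the choice by computing a polynomial-size list
of briberies that serves all of them at once. Our ETH lower bound uses
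a gap version of \textsc{Set Cover}, in the spirit of Karthik et
al.~\cite{KLM19} and Lin~\cite{Lin19}, in which a good solution covers
each element with almost all of its sets. Its analysis uses a simple
variant of the combinatorial gap theorem of Barto and
Kozik~\cite{BK22}, and it splits a formula into blocks of square-root
size, as in the work of Aaronson et al.~\cite{AIM14}.

We do not consider round-based rules, and our lower bounds concern
Borda scores only. For unit prices we prove lower bounds, but in general
they do not match the ratio~$\rho$.

\section{Preliminaries}\label{sec:prelim}

\noindent\textbf{Elections and Voting Rules.}\quad
We write $[t]$ for $\{1,\ldots,t\}$ and $\mathbf{1}[\cdot]$ for the
indicator of a condition. An election has a set $C$ of $m$ candidates
and $n$ votes, each of which is a ranking of~$C$. The position of
candidate $c$ in vote $v$ is $\pos_v(c)$, with $1$ being the best. A
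\emph{committee} is a set of $k$ candidates, where $k<m$.

A \emph{committee scoring function}~\cite{EFSS17,FSST19} assigns a
rational number $f(J)$ to each $k$-element set $J\subseteq[m]$ of
positions. For $i\in[m-1]$, the \emph{increments at $i$} are the numbers
\[
  f(J\cup\{i\})-f(J\cup\{i+1\}),\qquad
  J\subseteq[m]\setminus\{i,i+1\},\quad |J|=k-1,
\]
and they are required to be nonnegative. The score $\score(W)$ of a
committee $W$ is the sum of $f(\{\pos_v(c): c\in W\})$ over all
votes~$v$, and the committees of highest score win. We use two families
of such rules.

\begin{enumerate}
\item A rule is \emph{weakly separable} if $f(J)=\sum_{i\in J}\gamma(i)$
  for a nonincreasing function $\gamma$, which may depend on $m$
  and~$k$. Examples are SNTV, Bloc, and $k$-Borda, for which
  $\gamma(i)=m-i$.
\item Let $w=(w_1,\ldots,w_k)$ be a nonzero vector of nonnegative
  rationals, with largest entry $\wmax$ and smallest entry $\wmin$. The
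  OWA-Borda rule \emph{$w$-Borda} is given by
  $f(\{i_1<\cdots<i_k\})=\sum_{j=1}^k w_j(m-i_j)$. Unless we say so, we
  do not assume that $w$ is nonincreasing.
\end{enumerate}

\begin{definition}
  Let $a_i$ be the smallest increment of $f$ at~$i$. We say that $f$
  has \emph{spread at most~$\rho$} if, for each $i\in[m-1]$, every
  increment at $i$ is at most $\rho a_i$.
\end{definition}

Weakly separable rules have spread at most~$1$. Every increment of
$w$-Borda is one of the weights, so if $\wmin>0$, then its spread is at
most $\wmax/\wmin$. The same bound holds if the Borda scores are
replaced by any other nonincreasing positional scores.

\medskip\noindent\textbf{Complexity Assumptions.}\quad
We write $|I|$ for the encoding length of an instance~$I$. Numbers are
encoded in binary. The function $\gamma$ of a weakly separable rule may
be part of the input, and so may the table of $f$ if $k$ is fixed. We
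use ETH~\cite{IP01} only through its consequence that \textsc{3-Sat}
with $\nu$ variables cannot be solved in time $2^{o(\nu)}$. We also use
the fact that, for some constant $c_0>0$, it is NP-hard to approximate
\textsc{Set Cover} with universe $U$ and family $\calS$ within a factor
of $c_0\log(|U|+|\calS|)$~\cite{RS97,DS14}.

\section{Shift Bribery}\label{sec:sb}

\begin{definition}
  An instance $I$ of \SB{} consists of an election, a committee
  size~$k$, a preferred candidate~$p$, and, for each vote $v$, a
  nondecreasing integer-valued price function $\pi_v$ with
  $\pi_v(0)=0$. A \emph{shift action} moves $p$ up by some number $s_v$
  of positions in each vote~$v$, at price $\sum_v\pi_v(s_v)$. It is
  \emph{successful} if afterwards $p$ belongs to some winning committee.
  The least price of a successful shift action is $\opt(I)$.
\end{definition}

Moving $p$ to the top of all votes is always successful. An
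$\alpha$-approximation algorithm outputs a successful shift action of
price at most $\alpha\cdot\opt(I)$. We speak of \emph{unit prices} if
$\pi_v(j)=j$ for all $v$ and~$j$. Our main result is as follows.

\begin{theorem}\label{thm:main}
  Fix $k$ and $w=(w_1,\ldots,w_k)$, and consider \SB{} for $w$-Borda
  with arbitrary prices.
  \begin{enumerate}
  \item[(a)] Let $\wmin>0$ and $\rho=\wmax/\wmin$. For every fixed
    $\eps>0$ there is a polynomial-time $(\rho+\eps)$-approximation
    algorithm, and there is a $(1+\eps)$-approximation algorithm with
    running time $|I|^{O(\log m)}$.
  \item[(b)] Let $\wmin>0$ and fix $\alpha$ with
    $1\le\alpha<\wmax/\wmin$. Unless ETH fails, there is no
    $\alpha$-approximation algorithm with running time
    $|I|^{o(\log|I|)}$.
  \item[(c)] Let $\wmin=0$. There is a polynomial-time
    $O(\log m)$-approximation algorithm and, for some $c=c(w)>0$,
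    approximation within a factor of $c\log m$ is NP-hard.
  \end{enumerate}
\end{theorem}

\begin{table}[t]
\centering\small
\begin{tabular}{|l|c||c|c|c|}
\hline
voting rule & $k$ & \multicolumn{2}{c|}{polynomial time} & time $|I|^{O(\log m)}$\\
\cline{3-4}
 & & achievable & not achievable & \\
\hline\hline
single-winner scoring rules & $1$ & $1+\eps$ \cite{FMS21} & & \\
\hline
$k$-Borda, weakly separable & input & $1+\eps$ & & \\
\hline
Harmonic Borda & fixed & $k+\eps$ & $k-\eps$ (ETH) & $1+\eps$\\
\hline
$w$-Borda, $0<\wmin<\wmax$ & fixed & $\rho+\eps$ & $\rho-\eps$ (ETH) & $1+\eps$\\
\hline
$w$-Borda, $\wmin=0$ & fixed & $O(\log m)$ & $c\log m$ ($\mathrm{P}\ne\mathrm{NP}$) & \\
\hline
\end{tabular}
\caption{Approximation ratios for \SB{} with arbitrary prices, where
$\rho=\wmax/\wmin$. The second row is Theorem~\ref{thm:ptas}. The last
three rows are Theorem~\ref{thm:main} for $k\ge2$, and the last one
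includes Chamberlin-Courant.}
\label{tab:results}
\end{table}

It is convenient to view shift actions as sets. The \emph{step}
$e=(v,j)$, for $1\le j<\pos_v(p)$, is the $j$-th unit shift in vote~$v$.
It moves $p$ from position $i+1$ to position $i=\pos_v(p)-j$. Its
\emph{victim} is the candidate that $p$ passes, its \emph{price} is
$\pi(e)=\pi_v(j)-\pi_v(j-1)$, and its \emph{value} is $a(e)=a_i$. A shift
action is then a set of steps that contains an initial segment of the
steps of each vote. Unions and intersections of shift actions are shift
actions. Functions on steps extend to sets of steps by summation. For a
set $P$ of candidates, $a_P(X)$ is the total value of the steps in $X$
whose victim is in~$P$, and $a_c$ abbreviates $a_{\{c\}}$.

Fix a committee $W$ with $p\in W$. A \emph{rival} is a committee $W'$
with $p\notin W'$. We let $\deficit(W')=\score(W')-\score(W)$ in the
original election, and we let $\mu_{W'}(e)\ge0$ be the amount by which
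step $e$ increases $\score(W)-\score(W')$. This amount depends only
on~$e$, because $e$ determines its vote just before and just after the
step. We call $X$ \emph{$W$-successful} if $\mu_{W'}(X)\ge\deficit(W')$
for all rivals~$W'$. A shift action is successful if and only if it is
$W$-successful for some $W$ that contains~$p$.

A step with victim $c$ raises the score of $W$ by an increment if
$c\notin W$, and it lowers the score of $W'$ by an increment if
$c\in W'$. Otherwise the respective score does not change. Hence, if the
spread is at most~$\rho$, then
\begin{equation}\label{eq:step}
  \chi_c\,a(e)\;\le\;\mu_{W'}(e)\;\le\;\rho\,\chi_c\,a(e),
  \qquad\text{where }\chi_c=\mathbf{1}[c\notin W]+\mathbf{1}[c\in W'].
\end{equation}

Section~\ref{sec:general} contains the algorithms of
Theorem~\ref{thm:main}, Section~\ref{sec:kborda} the PTAS for weakly
separable rules, and Section~\ref{sec:lower} the lower bounds.

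\section{General Results}\label{sec:general}

The results of this section hold for committee scoring rules in general.
Given $W$, we say that $X$ \emph{dominates} $S$ if
$\mu_{W'}(X)\ge\mu_{W'}(S)$ for all rivals~$W'$. We first show that a
short list of shift actions dominates all the others.

\begin{theorem}\label{thm:list}
  Fix $k$ and rationals $\rho\ge1$ and $\eps>0$. Given an instance for a
  committee scoring function of spread at most $\rho$ and a size-$k$
  committee $W$ with $p\in W$, one can compute in polynomial time a list
  of shift actions such that every shift action $S$ is dominated by a
  listed action $X$ with $\pi(X)\le(\rho+\eps)\pi(S)$.

  Consequently, for fixed committee size and spread at most $\rho$,
  \SB{} has a polynomial-time $(\rho+\eps)$-approximation algorithm.
\end{theorem}

The proof begins by building a reserve. We buy the steps that give the
most value for their price, and we stop once we have spent a little on
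steps outside of~$S$. The steps of $S$ that are still missing are no
more efficient than the extra ones. So the extra steps are worth a
constant fraction of the missing ones, and they can absorb small errors
made later.

We need one reserve for each \emph{class} of victims. There are $k$
classes: the set $O=C\setminus W$, and the singletons $\{c\}$ for
$c\in W\setminus\{p\}$.

\begin{lemma}\label{lem:reserve}
  Given an integer $g\ge1$, one can list in time $|I|^{O(g+k)}$ triples
  $(F,T,\lambda)$, where $F\subseteq T$ are shift actions and $\lambda$
  assigns a number $\lambda_P\ge0$ to each class~$P$, with the following
  property. For every shift action $S$, every $B\ge\pi(S)$, and every
  $\delta>0$, some listed triple satisfies:
  \begin{enumerate}
  \item[(i)] $S\subseteq T$ and $\pi(F\setminus S)\le k(\delta+1/g)B$;
  \item[(ii)] $a_P(F\setminus S)\ge\delta\lambda_PB$ and
    $a_P(S\setminus F)\le\lambda_PB$ for each class $P$;
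  \item[(iii)] if $Y$ is the set of steps of $T\setminus F$ in a single
    vote, then $\pi(Y)\le B/g$, and $a_P(Y)\le\lambda_PB/g$ for each
    class $P$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  Throughout the paper, to guess means to try all possibilities. We
  guess the $\min(g,n)$ votes on which $S$ spends the most and the set
  $S_0$ of its steps in these votes. Let $\tau$ be the least amount spent
  on one of them. Let $T$ consist of $S_0$ and of all steps $(v,j)$ in
  the other votes with $\pi_v(j)\le\tau$. Then
  $S_0\subseteq S\subseteq T$. If there are other votes, then
  $\tau\le B/g$, so in each vote the steps of $T\setminus S_0$ cost at
  most $B/g$.

  Fix a class $P$. For $x\ge0$, call a shift action \emph{$x$-optimal}
  if it maximizes $a_P(X)-x\,\pi(X)$ among the shift actions $X$ with
  $S_0\subseteq X\subseteq T$. This maximization is carried out
  independently in each vote. Let $x_1>\cdots>x_z=0$ consist of zero and
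  of all ratios $a_P(Y)/\pi(Y)$, where $Y$ is a set of consecutive steps
  of one vote with $\pi(Y)>0$. The comparison between two options in a
  vote can change only at these points. Hence we can compute an action
  $G_0$ that is $x$-optimal for all $x\ge x_1$ and, for $1\le i<z$, an
  action $G_i$ that is $x$-optimal for all $x\in[x_{i+1},x_i]$. Let
  $G_z=T$, which is $0$-optimal. Note that $\pi(G_0\setminus S_0)=0$.

  Both $G_{i-1}$ and $G_i$ are $x_i$-optimal, and so is every action
  that we meet when we turn the former into the latter one vote at a
  time. We obtain a polynomially long sequence of pairs $(G,x)$ in which
  $G$ is $x$-optimal. It starts with $(G_0,x_1)$ and ends with $(T,0)$,
  and consecutive actions differ in at most one vote.

  We guess the first pair $(F_P,\lambda_P)$ of this sequence with
  $\pi(F_P\setminus S)>\delta B$, or the last pair if there is no such
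  pair. Since $\pi(G_0\setminus S)=0$, in both cases
  $\pi(F_P\setminus S)\le\delta B+B/g$. Comparing $F_P$ with $F_P\cap S$
  gives
  \[
    a_P(F_P\setminus S)\ge\lambda_P\,\pi(F_P\setminus S)\ge\delta\lambda_PB,
  \]
  where the second inequality is trivial for the last pair, as it has
  $\lambda_P=0$. For any shift action $X\subseteq T$, comparing $F_P$
  with $F_P\cup X$ gives
  \[
    a_P(X\setminus F_P)\le\lambda_P\,\pi(X\setminus F_P).
  \]
  The right-hand side is at most $\lambda_PB$ for $X=S$. It is at most
  $\lambda_PB/g$ if $X$ consists of the steps of $T$ in one vote. These
  lower and upper bounds on $a_P$ remain true when $F_P$ is enlarged, so
  the union $F$ of the $k$ actions $F_P$ satisfies (i)--(iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:list}]
  We may assume that $\eps\le1$. We use the constants
  \[
    \delta=\frac{\eps}{2k},\qquad
    \sigma=\frac{\delta}{(k+1)\rho},\qquad
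    h=k+\lceil1/\sigma\rceil,\qquad
    r=\lceil\rho\rceil,\qquad
    g=\left\lceil\frac{2(k+rh)}{\eps}\right\rceil.
  \]
  Let $\theta_1=\cdots=\theta_{r-1}=1$ and $\theta_r=\rho-r+1$. Then
  $\theta_1=1$, all $\theta_i$ are in $(0,1]$, and they sum to~$\rho$.

  Fix $S$ and let $B=\pi(S)$. We describe a sequence of guesses, with
  polynomially many outcomes in total, that leads to a suitable~$X$. The
  list consists of the results for all outcomes for which the linear
  programs below are feasible.

  \stage{The reserve and the heavy candidates.}
  We guess the triple from Lemma~\ref{lem:reserve} and let
  $R_0=S\setminus F$. By (ii), each class $P$ satisfies
  \begin{equation}\label{eq:reserve}
    a_P(F\setminus S)\ge\delta\,a_P(R_0).
  \end{equation}
  A candidate $c\in O$ is \emph{heavy} if $a_c(R_0)>\sigma a_O(R_0)$, and
  \emph{light} otherwise. There are fewer than $1/\sigma$ heavy
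  candidates, and we guess them. We partition $C\setminus\{p\}$ into at
  most $h$ \emph{parts}: the light candidates form one part, and every
  other candidate forms a part on its own.

  \stage{The rounds.}
  We compute shift actions
  $F=X_0\subseteq X_1\subseteq\cdots\subseteq X_r\subseteq T$. Let
  $R_i=S\setminus X_i$. In round~$i$ we guess, for each part $Q$, a
  number $z_Q$ with
  \[
    (1-\sigma)\,\theta_i\,a_Q(R_{i-1})\le z_Q\le\theta_i\,a_Q(R_{i-1}).
  \]
  It suffices to try zero and integer powers of $1-\sigma$. If
  $a_Q(R_{i-1})$ is positive, then it lies between the least positive
  value of a step and the total value of all steps, so polynomially
  bounded exponents suffice.

  Next, we solve a linear program. Its variables describe, for each
  vote, a probability distribution over the shifts between that of
  $X_{i-1}$ and that of~$T$. It minimizes the expected price of the added
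  steps, subject to their expected $a_Q$-value being at least $z_Q$ for
  each part~$Q$. Adding $R_{i-1}$ with probability $\theta_i$ is feasible,
  so the optimum is at most $\theta_i\pi(R_0)$. There are at most $n+h$
  constraints besides nonnegativity. Hence a basic optimal solution has
  at most $n+h$ nonzero variables, and it is fractional in at most $h$
  votes. In these votes we take all steps of $T$, and in the others we
  follow the solution. This defines $X_i$. By (iii),
  \[
    \pi(X_i\setminus X_{i-1})\le\theta_i\pi(R_0)+hB/g
    \qquad\text{and}\qquad
    a_Q(X_i\setminus X_{i-1})\ge(1-\sigma)\,\theta_i\,a_Q(R_{i-1}).
  \]
  We output $X=X_r$.

  \stage{The price.}
  By (i), and since $\pi(F\cap S)+\pi(R_0)=B$, we have
  \[
    \pi(X)\le\pi(F\cap S)+k(\delta+1/g)B+\rho\,\pi(R_0)+rhB/g\le(\rho+\eps)B.
  \]

  \stage{Domination.}
  Since $\theta_1=1$ and $R_0\supseteq R_1\supseteq\cdots\supseteq R_r$,
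  each part $Q$ satisfies
  \[
    a_Q(X\setminus F)\ge a_Q(R_0)+(\rho-1)\,a_Q(R_r)-\sigma\rho\,a_Q(R_0).
  \]
  The set $X\setminus F$ is the disjoint union of $R_0\setminus R_r$ and
  $Y=X\setminus(S\cup F)$. Writing $y_c=a_c(Y)-\rho\,a_c(R_r)$, we can
  restate the last inequality as
  \begin{equation}\label{eq:part}
    \sum_{c\in Q}y_c\ge-\sigma\rho\,a_Q(R_0).
  \end{equation}
  Let $W'$ be a rival. We have $S\setminus X=R_r$, and $X\setminus S$ is
  the disjoint union of $F\setminus S$ and~$Y$. So \eqref{eq:step} gives
  \[
    \mu_{W'}(X)-\mu_{W'}(S)\ge\sum_{c\ne p}\chi_c\bigl(a_c(F\setminus S)+y_c\bigr).
  \]
  The term of a candidate $c\in W\setminus\{p\}$ is at least
  $\chi_c(\delta-\sigma\rho)a_c(R_0)\ge0$, by \eqref{eq:reserve}
  and~\eqref{eq:part}. For $c\in O$ we have
  $\chi_c=1+\mathbf{1}[c\in W']$, so the remaining terms add up to at least
  \[
    a_O(F\setminus S)+\sum_{c\in O}y_c+\sum_{c\in O\cap W'}y_c.
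  \]
  The first sum is at least $-\sigma\rho\,a_O(R_0)$ by~\eqref{eq:part}.
  The same bound holds for each of the at most $k$ terms of the second
  sum. For a heavy $c$ this follows from \eqref{eq:part}, and for a light
  $c$ it follows from $a_c(R_r)\le a_c(R_0)\le\sigma a_O(R_0)$. By
  \eqref{eq:reserve}, the total is at least
  $(\delta-(k+1)\sigma\rho)\,a_O(R_0)=0$. Thus $X$ dominates~$S$.

  \stage{The approximation algorithm.}
  We compute the lists for all $W$ and output the cheapest successful
  action in them. An optimal action is $W$-successful for some $W$, and
  so is every action that dominates it.
\end{proof}

The factor $\rho$ arises because the above linear programs record only
the values of the steps, and not their effects on individual rivals. If
we guess logarithmically many votes, then the reserve is large enough to
let us keep a constraint for every rival.

\begin{theorem}\label{thm:qptas}
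  Fix $k$, $\rho\ge1$, and $\eps>0$. For committee scoring functions of
  committee size $k$ and spread at most $\rho$, \SB{} has a
  $(1+\eps)$-approximation algorithm with running time $|I|^{O(\log m)}$.
\end{theorem}

\begin{proof}
  We use the Chernoff bounds in the following form (see,
  e.g.,~\cite{DP09}). Let $Z$ be a sum of independent random variables
  with values in $[0,b]$, and let $x>0$. Then
  \begin{align*}
    \Pr[Z\le z-x]&\le e^{-x^2/(2bz)} &&\text{if } x\le z\le\mathbb{E}Z,\\
    \Pr[Z\ge\mathbb{E}Z+x]&\le e^{-x^2/(3bz)} &&\text{if } \max(x,\mathbb{E}Z)\le z.
  \end{align*}

  Assume that $\eps\le1$, and let $\delta=\eps/(4k+2)$ and
  $g=\lceil8\rho^2\delta^{-2}\ln(4m^k)\rceil$. If $\opt(I)=0$, then the
  largest shift action of price zero is successful. Otherwise, let $S$ be
  optimal. We guess a committee $W$ for which $S$ is $W$-successful, a
  power of two $B$ with $\pi(S)\le B<2\pi(S)$, and the triple from
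  Lemma~\ref{lem:reserve}.

  For a rival $W'$, write $\mu=\mu_{W'}$ and let
  \[
    \Lambda=\lambda_O+\sum_{c\in W\cap W'}\lambda_{\{c\}}
    \qquad\text{and}\qquad
    d=\deficit(W')-\mu(F).
  \]
  We have $\chi_c\in\{1,2\}$ for the victims in the classes that appear
  in $\Lambda$, and $\chi_c=0$ for the others. By \eqref{eq:step} and
  (ii), $\mu(F\setminus S)\ge\delta\Lambda B$ and
  $\mu(S\setminus F)\le2\rho\Lambda B$. As $S$ is $W$-successful,
  $\mu(S\setminus F)\ge d+\mu(F\setminus S)$. Therefore
  \begin{equation}\label{eq:slack}
    d+\delta\Lambda B\le\mu(S\setminus F)\le2\rho\Lambda B.
  \end{equation}
  By (iii), the steps of $T\setminus F$ in one vote contribute at most
  $2\rho\Lambda B/g$ to~$\mu$. Rivals with $d\le0$ are already dealt with
  by~$F$. For the others, \eqref{eq:slack} shows that $\Lambda>0$.

  We choose a random shift action $X$ with $F\subseteq X\subseteq T$,
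  independently in each vote. The distributions come from a linear
  program that minimizes $\mathbb{E}\,\pi(X\setminus F)$ subject to
  $\mathbb{E}\,\mu(X\setminus F)\ge d+\delta\Lambda B$ for each rival with
  $d>0$. By \eqref{eq:slack} the action $F\cup S$ is feasible, so the
  optimum is at most $\pi(S\setminus F)\le B$. For each such rival, the
  first Chernoff bound, with $z=d+\delta\Lambda B$ and
  $x=\delta\Lambda B$, gives
  \[
    \Pr[\mu(X\setminus F)\le d]\le e^{-\delta^2g/(8\rho^2)}\le\frac{1}{4m^k}.
  \]
  By the second bound, $\pi(X\setminus F)$ exceeds its mean by $\delta B$
  with probability at most $e^{-\delta^2g/3}\le1/4$. These bounds sum to
  at most $1/2$, and the method of pessimistic estimators~\cite{Rag88}
  finds, in deterministic polynomial time, an outcome that avoids all
  these events. This outcome is $W$-successful. By (i), and since
  $1/g\le\delta$, its price is at most
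  $\pi(S)+(2k+1)\delta B\le(1+\eps)\pi(S)$.
\end{proof}

Without a bound on the spread, a standard greedy argument gives a
logarithmic ratio.

\begin{proposition}\label{prop:log}
  Fix $k$. For committee scoring functions with values in
  $\{0,1,\ldots,M\}$, where $M\ge1$, \SB{} has a polynomial-time
  $(1+\ln(2Mm^k))$-approximation algorithm. In particular, for each fixed
  $w$ the ratio $O(\log m)$ is achievable for $w$-Borda.
\end{proposition}

\begin{proof}
  Wolsey~\cite{Wol82} proved the following. Let $\phi$ be an
  integer-valued monotone submodular function with $\phi(\emptyset)=0$,
  on a ground set with nonnegative costs. Then the greedy algorithm finds
  a set of maximum $\phi$-value whose cost is within a factor of
  $1+\ln b$ of the cheapest such set, where $b\ge1$ bounds the value of
  each singleton.

  We guess $W$. The ground set consists of all steps, and $(v,j)$ has
  cost $\pi_v(j)$. For a set $Y$ of steps, let $\overline{Y}$ be the
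  smallest shift action that contains it, and let
  \[
    \phi(Y)=\sum_{W':\,\deficit(W')>0}\min\bigl(\deficit(W'),\,\mu_{W'}(\overline{Y})\bigr),
  \]
  where $W'$ ranges over rivals. The contribution of a vote to
  $\mu_{W'}(\overline{Y})$ is a maximum of nonnegative numbers attached to
  the elements of~$Y$. Hence $\phi$ is monotone and submodular. Each
  singleton has value at most $2Mm^k$. For the right $W$, a set $Y$ has
  maximum value exactly if $\overline{Y}$ is $W$-successful. Finally,
  $\pi(\overline{Y})$ is at most the cost of $Y$, with equality if $Y$ has
  at most one step in each vote. For $w$-Borda we scale $w$ to integers
  and get $M=O(m)$.
\end{proof}

\section{\textit{k}-Borda and Other Weakly Separable Rules}\label{sec:kborda}

For weakly separable rules, only the score differences between $p$ and
individual opponents matter. So we can apply Theorem~\ref{thm:list} to
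committees of size one, whatever the actual committee size is.

\begin{theorem}\label{thm:ptas}
  \SB{} with arbitrary prices has a PTAS for weakly separable rules, even
  if the committee size and the function $\gamma$ are part of the input.
  In particular, it has a PTAS for $k$-Borda.
\end{theorem}

\begin{proof}
  We apply Theorem~\ref{thm:list} with committee size $1$,
  $f(\{i\})=\gamma(i)$, $\rho=1$, and $W=\{p\}$. The rivals are now the
  single candidates $c\ne p$. So for each shift action $S$ the list
  contains an action $X$ with $\pi(X)\le(1+\eps)\pi(S)$ such that, for
  every $c$, the score of $p$ minus the score of $c$ is at least as large
  after $X$ as after~$S$.

  Candidate $p$ is in some winning committee of size $k$ if and only if
  at most $k-1$ candidates have a strictly higher score. Thus $X$ is
  successful whenever $S$ is. We output the cheapest successful action in
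  the list.
\end{proof}

The list is an approximate Pareto set in the sense of Papadimitriou and
Yannakakis~\cite{PY00}. Unusually, it has polynomial size although there
are $m$ objectives, and it is exact in all of them except the price. It
therefore gives a PTAS for every goal that can be tested in polynomial
time and that is preserved when the leads of $p$ over the opponents
grow. Membership in all winning committees is one such goal.

For $k$-Borda the exponent of the running time has to depend on $\eps$,
unless $\mathrm{FPT}=\mathrm{W[1]}$. Indeed, with unit prices the problem
is W[1]-hard with respect to the budget~$B$~\cite{BFNT21}, and a scheme
run with $\eps<1/B$ decides it.

\section{Chamberlin-Courant, Harmonic Borda, and Their Relatives}\label{sec:lower}

We now prove the lower bounds of Theorem~\ref{thm:main}, together with
versions for unit prices. Throughout this section $w$ is fixed and not
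constant, so $k\ge2$. After scaling, its entries are integers.

\begin{theorem}\label{thm:eth}
  Fix $w$ with $0<\wmin<\wmax$, let $\rho=\wmax/\wmin$, and assume ETH.
  For no constant $\alpha$ with $1\le\alpha<\rho$ does \SB{} for
  $w$-Borda have an $\alpha$-approximation algorithm with running time
  $|I|^{o(\log|I|)}$. If $w$ is nonincreasing, then the same holds for
  unit prices and
  \[
    1\le\alpha<\max\left\{\frac{1+\rho}{2},\ \frac{w_1}{w_{k-1}}\right\}.
  \]
\end{theorem}

\begin{theorem}\label{thm:zero}
  For each fixed $w$ with $\wmin=0$ there is a $c>0$ such that it is
  NP-hard to approximate \SB{} for $w$-Borda within a factor of
  $c\log m$. If $w$ is nonincreasing, then this holds even for unit
  prices.
\end{theorem}

We first construct a hard covering problem (Lemmas~\ref{lem:local}
and~\ref{lem:cover}). Then we show how to embed any set system into a
$w$-Borda election (Lemma~\ref{lem:embed}). Families of sets are
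indexed, so they may contain the same set several times.

Let $\varphi$ be a 3-CNF formula whose variables are split into blocks
$1,\ldots,t$. For $Z\subseteq[t]$, a \emph{$Z$-assignment} gives truth
values to the variables in the blocks from~$Z$. It is \emph{admissible}
if it satisfies every clause whose variables all lie in these blocks.
Let $\kappa_0=0$ and $\kappa_\ell=3+\ell(\kappa_{\ell-1}+3)$. The next
lemma is a variant of the theorem of Barto and Kozik~\cite{BK22}, with a
stronger consistency assumption. We include a proof because we need
$\kappa_\ell$ to be independent of the size of the blocks.

\begin{lemma}\label{lem:local}
  Let $\varphi$ be unsatisfiable. For each $Z\subseteq[t]$ with
  $|Z|\le\kappa_\ell$, let $\calA(Z)$ be a set of at most $\ell$
  admissible $Z$-assignments. Suppose that, whenever $Z'\subseteq Z$, the
  members of $\calA(Z)$ restrict to members of $\calA(Z')$. Then some
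  $\calA(Z)$ is empty.
\end{lemma}

\begin{proof}
  We use induction on $\ell$; the case $\ell=0$ is trivial. Let
  $\ell\ge1$ and suppose that no $\calA(Z)$ is empty. For $|Y|\le3$, call
  a member of $\calA(Y)$ \emph{persistent} if it extends to a member of
  $\calA(Y\cup Z)$ for every $Z$ with $|Z|\le\kappa_{\ell-1}+3$. Each such
  $\calA(Y)$ has a persistent member. Otherwise, we could pick a failing
  set $Z$ for each member, and the union of $Y$ and these sets would have
  size at most $\kappa_\ell$ and would be assigned the empty set.

  For each block $z$, pick a persistent $x_z\in\calA(\{z\})$. Together
  these form a full assignment, which violates some clause. Let $Y$ be
  the set of blocks of this clause, and let $y\in\calA(Y)$ be persistent.
  As $y$ is admissible, it differs from $x_z$ on some block $z\in Y$.

  For $|Z|\le\kappa_{\ell-1}$, let $\calA'(Z)$ consist of the
  restrictions to $Z$ of those members of $\calA(Y\cup Z)$ that
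  extend~$y$. These assignments are admissible, and the new system is
  closed under restriction. Each $\calA'(Z)$ is nonempty, because $y$ is
  persistent. It has at most $\ell-1$ members, because $\calA(Y\cup Z)$
  also contains an extension of~$x_z$. This contradicts the induction
  hypothesis.
\end{proof}

\begin{lemma}\label{lem:cover}
  Fix a rational $\delta\in(0,1)$ and an integer $\Gamma\ge1$. Given a
  3-CNF formula $\varphi$ with $\nu$ variables, let
  $t=\lceil\sqrt{\nu}\,\rceil$. In time $2^{O(t)}$ one can construct a
  nonempty set $U$ and a family $\calS$ of its subsets such that:
  \begin{enumerate}
  \item if $\varphi$ is satisfiable, then $\calS$ has $t$ members such
    that each element of $U$ lies in at least $(1-\delta)t$ of them;
  \item if $\varphi$ is unsatisfiable, then no $\Gamma t$ or fewer
    members of $\calS$ cover~$U$.
  \end{enumerate}
\end{lemma}

\begin{proof}
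  After adding unused variables, we split the variables into $t$ blocks
  of size~$t$. Let $\ell=\lceil2\Gamma/\delta\rceil$, and let $\Sigma$ be
  an alphabet of size $4^{\ell^2}$.

  \stage{The code.}
  A word in $\Sigma^t$ agrees in more than $t/\ell^2$ positions with at
  most $2^t|\Sigma|^{t-t/\ell^2}=|\Sigma|^t/2^t$ words. So, in time
  $2^{O(t)}$, we can greedily construct a map
  $\enc\colon\{0,1\}^t\to\Sigma^t$ such that the images of distinct
  strings agree in at most $t/\ell^2$ positions. The \emph{rows} of a
  $Z$-assignment $x=(x_z)_{z\in Z}$ are the $t$ pairs
  \[
    \bigl(j,(\enc(x_z)_j)_{z\in Z}\bigr)\in[t]\times\Sigma^Z,\qquad j\in[t].
  \]
  Two distinct $Z$-assignments have at most $t/\ell^2$ rows in common.

  \stage{The set system.}
  The elements of $U$ are the pairs $(Z,R)$, with $Z\subseteq[t]$,
  $|Z|\le\kappa_\ell$, and $R\subseteq[t]\times\Sigma^Z$, such that no
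  admissible $Z$-assignment has more than $\delta t$ rows in~$R$. One such
  pair is $(\emptyset,\emptyset)$. For each
  $(j,y)\in[t]\times\Sigma^{[t]}$, the family $\calS$ has the member
  \[
    S_{j,y}=\{(Z,R)\in U : (j,y|_Z)\notin R\}.
  \]
  Since $\kappa_\ell$ and $|\Sigma|$ are constants, the construction takes
  time $2^{O(t)}$.

  \stage{Correctness.}
  Suppose that $x$ satisfies $\varphi$, and take the $t$ sets indexed by
  its rows. For each $(Z,R)\in U$ the restriction $x|_Z$ is admissible, so
  at most $\delta t$ of these sets miss $(Z,R)$.

  Now suppose that $\varphi$ is unsatisfiable, and let $J$ be a set of at
  most $\Gamma t$ indices. Let $R_Z=\{(j,y|_Z):(j,y)\in J\}$, and let
  $\calA(Z)$ consist of the admissible $Z$-assignments with more than
  $\delta t$ rows in~$R_Z$. This system is closed under restriction.
  Moreover, $|\calA(Z)|<\ell$, since $\ell$ distinct members would give
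  \[
    |R_Z|>\ell\delta t-\binom{\ell}{2}\frac{t}{\ell^2}\ge2\Gamma t-\frac t2>\Gamma t.
  \]
  By Lemma~\ref{lem:local}, $\calA(Z)=\emptyset$ for some $Z$ with
  $|Z|\le\kappa_\ell$. Then $(Z,R_Z)$ is an element of $U$, and no set
  indexed by $J$ contains it.
\end{proof}

For the embedding we need to reward a group of candidates for being
elected together. This is where we use that $w$ is not constant. Let
$\omega(i)=w_1+\cdots+w_i$ for $0\le i\le k$. The function $\omega$ is not
linear. So, by Newton's forward difference formula, there is a $d$ with
$2\le d\le k$ such that
\[
  \Delta=\Bigl|\sum_{i=0}^d(-1)^{d-i}\binom di\omega(i)\Bigr|
\]
is a positive integer. For a set $A$, let $\sgn(A)$ be $(-1)^{d-|A|}$
times the sign of this sum. Then every committee $W$ and every
$d$-element set $T$ of candidates satisfy
\begin{equation}\label{eq:moebius}
  \sum_{A\subseteq T}\sgn(A)\bigl(\omega(|W\cap A|)-\omega(k)\bigr)
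  =\Delta\cdot\mathbf{1}[T\subseteq W].
\end{equation}
Indeed, the signs sum to zero, so for $T\subseteq W$ this is the
definition of~$\Delta$. If some $c\in T$ is not in $W$, then the terms for
$A$ and $A\cup\{c\}$ cancel for each $A\subseteq T\setminus\{c\}$.

\begin{lemma}\label{lem:embed}
  Let $\calS$ be a family of subsets of a nonempty set $U$, and let $D$
  and $H$ be positive integers. In time polynomial in $|U|$, $|\calS|$,
  $D$, and $H$, one can construct an election of either of two types,
  \emph{inner} or \emph{outer}, with the following properties under
  $w$-Borda. There are a committee $K_0$ that contains $p$ and, for each
  $u\in U$, a committee $K_u$ that does not. For each $S\in\calS$ there is
  a vote $v_S$, whose first step is called the \emph{main step of~$S$}.
  \begin{enumerate}
  \item[(a)] For each $u\in U$ we have
    $D\le\score(K_u)-\score(K_0)<D+\Delta$.
  \item[(b)] A shift action with at most $H$ steps is successful if and
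    only if, after it, $K_0$ scores at least as much as every $K_u$.
  \item[(c)] The main step of $S$ lowers the score of $K_u$ by $\wmax$ if
    $u\in S$, and by $\wmin$ otherwise. No other step among the first $H$
    steps of a vote changes the score of $K_u$.
  \item[(d)] In the outer type, each of the first $H$ steps of a vote
    raises the score of $K_0$ by~$w_k$. In the inner type, main steps do
    not change this score, and every other step among the first $H$ steps
    of a vote raises it by $w_{k-1}$ or by $w_k$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  We call $K_0$ and the committees $K_u$ \emph{teams}. The idea is to make
  the teams far better than all other committees, and to let all $K_u$
  share a candidate $q$ whose rank within $K_u$ in vote $v_S$ tells
  whether $u\in S$.

  \stage{The candidates.}
  Each $K_u$ consists of $q$ and of $k-1$ candidates of its own. In the
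  inner type, $K_0$ consists of $p$, $q$, and $k-2$ further candidates of
  its own. In the outer type, it consists of $p$ and $k-1$ further
  candidates of its own. Let $M$ be the union of the teams. Each member of
  $M\setminus\{q\}$ is in exactly one team.

  All other candidates are dummies. In a vote, $\langle L\rangle$ stands
  for $L$ dummies created for this place in this vote. Dummies created for
  other votes are ranked at the end, and we do not list them. We subtract
  the constant $m\,\omega(k)$ from the score given by each vote, so that a
  committee on positions $i_1<\cdots<i_k$ receives $-\sum_jw_ji_j\le0$
  points.

  \stage{The set voters.}
  Choose $i^+$ and $i^-$ with $w_{i^+}=\wmax$ and $w_{i^-}=\wmin$. For
  $S\in\calS$, let $A_S$ consist of $K_0\setminus\{p,q\}$, of $i^+-1$
  members of $K_u\setminus\{q\}$ for each $u\in S$, and of $i^--1$ members
  of $K_u\setminus\{q\}$ for each $u\notin S$. We introduce the vote
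  \[
    v_S\colon\quad A_S\pref\langle H\rangle\pref q\pref p\pref M\setminus(A_S\cup\{p,q\}).
  \]

  \stage{The base voters.}
  For $A\subseteq M$ with $|A|\le d$, an \emph{$A$-vote with gap $L$} is
  \begin{align*}
    &p\pref A\setminus\{p\}\pref\langle L\rangle\pref M\setminus A
      &&\text{if }p\in A,\\
    &A\pref\langle L\rangle\pref M\setminus(A\cup\{p\})\pref\langle H\rangle\pref p
      &&\text{if }p\notin A,
  \end{align*}
  where sets are listed in a fixed order. Let $\calT$ be the family of all
  $d$-element subsets of teams, and let $b=k\,\omega(k)+1$. For each such
  $A$ we introduce
  \[
    n_A=|U|+b\,|\calT|+b\cdot\sgn(A)\cdot|\{T\in\calT:A\subseteq T\}|\;\ge\;|U|
  \]
  $A$-votes. For now they all have the same gap $L$, which we fix at the
  end.

  Properties (c) and (d) can be read off the votes. In $v_S$, candidate
  $q$ is the $i^+$-th member of $K_u$ if $u\in S$, and the $i^-$-th member
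  otherwise. Except for the main steps, the first $H$ steps of a vote pass
  only dummies. In every vote that has a step, $p$ is the last member of
  $K_0$. Within $H$ steps this changes only in the inner type, where a
  main step makes $p$ the $(k-1)$-th member.

  \stage{The scores.}
  An $A$-vote with gap $L$ gives a committee $W\subseteq M$ exactly
  \begin{equation}\label{eq:vote}
    L\bigl(\omega(|W\cap A|)-\omega(k)\bigr)-\xi
  \end{equation}
  points, where $\xi$ does not depend on $L$ and
  $0\le\xi\le\omega(k)(|M|+H)$. A set vote gives it $-\xi$ points, for some
  $\xi$ with the same properties. The coefficient of $L$ in the total score
  is therefore
  \[
    \Phi(W)=\sum_An_A\bigl(\omega(|W\cap A|)-\omega(k)\bigr).
  \]
  We define $\Phi$ by this formula for all committees, including those with
  dummies. By \eqref{eq:moebius},
  \[
    \Phi(W)=(|U|+b\,|\calT|)\sum_A\bigl(\omega(|W\cap A|)-\omega(k)\bigr)
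      +b\,\Delta\cdot|\{T\in\calT:T\subseteq W\}|.
  \]
  The first term depends only on $|W\cap M|$ and is nondecreasing in it.
  The count in the second term is at most $\binom kd$, with equality for
  teams. Conversely, equality implies that any two members of $W$ lie in a
  common team, as $d\ge2$. Since $W$ has a member other than $q$, and this
  member is in only one team, $W$ is then a team. Thus all teams have the
  same value $\Phi^*$, and all other committees have
  $\Phi(W)\le\Phi^*-b$.

  \stage{Adjusting the deficits.}
  So far, $\score(K_u)-\score(K_0)$ is a polynomially bounded integer that
  does not depend on~$L$. For each $u$ we pick a $d$-element set
  $T_u\subseteq K_u$ and an integer~$z_u$. For each $A\subseteq T_u$ we
  change the gap of one $A$-vote to $L+\sgn(A)z_u$. Since $n_A\ge|U|$, we
  can use different votes for different~$u$. By \eqref{eq:moebius} and
  \eqref{eq:vote}, this adds $z_u\Delta$ to the score of $K_u$. It does not
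  affect the other teams, as none of them contains~$T_u$. We choose $z_u$
  so that (a) holds. These numbers are polynomially bounded and
  independent of~$L$.

  \stage{The value of $L$.}
  Let $n$ be the number of votes. We set
  \[
    E=n\,\omega(k)\bigl(|M|+H+\max_u|z_u|\bigr)
    \qquad\text{and}\qquad
    L=2E+2H\wmax+1.
  \]
  All gaps are positive, and the election has polynomial size. Each team
  scores at least $L\Phi^*-E$.

  Let $W$ be any other committee. Consider an $A$-vote whose gap, of length
  $L'$, contains no member of~$W$. All members of $W\setminus A$ are ranked
  below the gap, so this vote gives $W$ at most
  $L'(\omega(|W\cap A|)-\omega(k))$ points. At most $k$ base votes have a
  member of $W$ in their gap. Such an $A$-vote gives $W$ at most
  $0\le L(\omega(|W\cap A|)-\omega(k))+L\,\omega(k)$ points. Set votes give
  at most $0$ points. Hence
  \[
    \score(W)\le L\,\Phi(W)+k\,\omega(k)L+E\le L\Phi^*-L+E.
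  \]
  So $W$ trails every team by more than $2H\wmax$ points. A step changes
  the score of a committee by at most $\wmax$. Thus only teams can win
  after at most $H$ steps, which proves~(b).
\end{proof}

We use Lemma~\ref{lem:embed} in three settings. In the last two, $w$ is
nonincreasing, so $\wmax=w_1$ and $\wmin=w_k$.

\begin{center}
\begin{tabular}{c|l|l|c|c}
setting & type & price of a step & $\hi$ & $\lo$\\
\hline
1 & inner & $1$ for main steps, $H+1$ for the others & $\wmax$ & $\wmin$\\
2 & outer & $1$ & $w_1+w_k$ & $2w_k$\\
3 & inner & $1$ & $w_1$ & $w_{k-1}$
\end{tabular}
\end{center}

\noindent
In each setting, a shift action of price $B\le H$ has at most $B$ steps.
By (c) and (d), each of them increases $\score(K_0)-\score(K_u)$ by
exactly $\hi$ if it is the main step of a set that contains~$u$, and by
an amount between $0$ and $\lo$ otherwise.

\begin{proof}[Proof of Theorem~\ref{thm:eth}]
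  In the three settings, $\hi/\lo$ equals $\rho$, $(1+\rho)/2$, and
  $w_1/w_{k-1}$, respectively, and it is always at most~$\rho$. Consider a
  setting with $\alpha<\hi/\lo$, and fix a rational $\delta\in(0,1)$ with
  $\alpha<(1-\delta)\hi/\lo$. Given a 3-CNF formula with $\nu$ variables,
  we apply Lemma~\ref{lem:cover} with $\Gamma=\lceil\rho\rceil$, and then
  Lemma~\ref{lem:embed} with
  \[
    H=\Gamma t\qquad\text{and}\qquad D=\lfloor(1-\delta)\,t\cdot\hi\rfloor-\Delta.
  \]
  We may assume that $\nu$ is large, so that $D\ge1$. The resulting
  instance $I$ is computed in time $2^{O(\sqrt\nu)}$.

  If the formula is satisfiable, then we buy the main steps of the $t$
  sets from Lemma~\ref{lem:cover}. For each $u$, this increases
  $\score(K_0)-\score(K_u)$ by at least $(1-\delta)t\cdot\hi\ge D+\Delta$.
  By (a) and (b), we have $\opt(I)\le t$.

  If the formula is unsatisfiable, then consider a successful action of
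  price $B\le H$. It has at most $\Gamma t$ main steps, so some element $u$
  lies in none of the corresponding sets. To catch up with $K_u$ it needs
  $B\cdot\lo\ge D$. Since also $H\ge D/\lo$, we get
  \[
    \opt(I)\ge D/\lo\ge(1-\delta)(\hi/\lo)\,t-O(1)>\alpha t
  \]
  for large $\nu$. So an $\alpha$-approximation algorithm returns an action
  of price at most $\alpha t$ if and only if the formula is satisfiable. A
  running time of $|I|^{o(\log|I|)}$ would be $2^{o(\nu)}$, contradicting
  ETH.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:zero}]
  Take a \textsc{Set Cover} instance in which the sets cover the universe,
  and replace each set by $\Delta$ copies. We apply Lemma~\ref{lem:embed}
  with $D=1$ and with $H$ equal to the number of sets after copying. We use
  setting~1, or setting~2 for the claim about unit prices. In both cases
  $\lo=0$ and $\hi\ge1$, and each $K_u$ leads $K_0$ by at least $1$ and at
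  most $\Delta$ points.

  Given a cover with $s$ sets, buying the main steps of all their copies
  is successful and costs $\Delta s\le H$. Conversely, a successful action
  of price $B\le H$ must contain, for each $u$, the main step of a set that
  contains~$u$. So it yields a cover with at most $B$ sets. If $B>H$, then
  the whole family is such a cover. Hence an $\alpha$-approximation for
  \SB{} gives a $\Delta\alpha$-approximation for \textsc{Set Cover}. Since
  $\Delta$ is a constant and $m$ is polynomial in the size of the
  \textsc{Set Cover} instance, the theorem follows.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}. Part~(a) follows from
Theorems~\ref{thm:list} and~\ref{thm:qptas}, part~(b) from
Theorem~\ref{thm:eth}, and part~(c) from Proposition~\ref{prop:log} and
Theorem~\ref{thm:zero}.

\section{Conclusion}

For OWA-Borda rules of fixed committee size with arbitrary prices, and
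assuming ETH, the approximability of \SB{} is governed by the ratio
between the largest and the smallest weight. If this ratio is finite,
then it is the polynomial-time threshold, and quasi-polynomial time is
necessary and sufficient for every constant factor strictly between $1$
and the threshold. If it is infinite, then the best factor is
logarithmic. For weakly separable rules, electing a committee of any size
in place of a single winner does not destroy the approximation scheme.

Several questions remain open. For unit prices our bounds do not meet;
for Harmonic Borda with fixed $k\ge3$, they place the threshold (under
ETH) between $k-1$ and~$k$. For Chamberlin-Courant,
Proposition~\ref{prop:log} gives the ratio $O(k\log m)$, and we have not
determined the right dependence on~$k$. Finally, the spread bounds the
threshold of every committee scoring rule of fixed committee size from
above. It would be interesting to characterize the rules, beyond the
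OWA-Borda ones, for which this bound is attained.

\end{document}
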